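\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm,algorithm,algpseudocode,hyperref}

\theoremstyle{definition}
\newtheorem{mathDef}{Definition}
\newtheorem{mathRem}[mathDef]{Remark}
\theoremstyle{plain}
\newtheorem{mathLem}[mathDef]{Lemma}
\newtheorem{mathProp}[mathDef]{Proposition}
\newtheorem{mathThm}[mathDef]{Theorem}
\newtheorem{mathCor}[mathDef]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\IG}{IG}
\DeclareMathOperator{\Sh}{Sh}

\begin{document}

\title{Quantum Predictions with Short, Stable Explanations Have Classical Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Feature attributions are meant to single out a few features. We show that this demand limits the computational power of the model being explained. Consider a parametrized quantum circuit (PQC) with \(n\) features, each uploaded at most \(R\) times. Suppose that the prediction at an input \(x\) has an explanation that names at most \(k\) features and is stable under small changes of the base value. It may name only features in which \(x\) and the base value differ, and it must name one whenever their outputs differ by more than \(\delta\). We require this for all base values obtained from a fixed reference by moving at most \(2k\) features towards \(x\). We prove that a classical algorithm then recovers the prediction within \(\delta+\epsilon\) in time \((nR/\epsilon)^{O(k)}\), from a table of circuit outputs measured once in advance. The explanation may come from Baseline SHAP, Integrated Gradients or any other method, and the algorithm never sees it. Nothing is assumed about the data distribution, the depth or the noise. For Clifford circuits with rotations that use each angle once, the table is classical as well. The number \(2k\) is optimal, and the exponent is optimal up to a constant factor. If all inputs have such explanations against all base values, the model is uniformly within \(5\delta+\epsilon\) of one that reads only \((kR/\epsilon)^{O(k^2)}(\log n)^{O(k)}\) features. The proofs are topological.
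\end{abstract}

\maketitle

\section{Introduction}

We would like a quantum model to make predictions that a classical computer cannot make. We would also like to tell its users which few features were responsible for a prediction. This paper asks whether one prediction can meet both demands.

Steinm\"uller, Schulz, Graf and Herr~\cite{source} brought eXplainable AI (xAI) to PQCs. Their qSHAP algorithm builds a classical copy of the model, at a cost exponential in the number of features. They observed a tension between performance and explainability, and an overlap between explaining circuits and simulating them. We prove a theorem that connects these observations. The mere existence of a short explanation, stable over a range of base values, makes a prediction classically recoverable from a precomputed table. The exponent of the cost is the length of the explanation.

\begin{mathDef}[PQC]
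\label{def:pqc}
A PQC with \(n\geq 3\) features and \(R\) uploads acts on any number of qubits, prepared in \(|0\rangle\). It consists of arbitrary fixed channels and of Pauli rotations \(e^{-\mathrm{i}x_iP/2}\). Each feature \(x_i\) occurs in at most \(R\) rotations. A final measurement has outcomes \(\pm1\). Its mean \(f(x)\) is the prediction at \(x\in Q=[-\pi,\pi]^n\).
\end{mathDef}

\begin{mathRem}
\label{rem:lip}
The function \(f\) is a trigonometric polynomial of degree at most \(R\) in each feature~\cite{schuld}. Bernstein's inequality gives
\begin{equation}
\label{eq:lip}
|f(y)-f(y')|\leq R\|y-y'\|_1 .
\end{equation}
Theorems~\ref{thm:main} and~\ref{thm:global} use only this bound and \(|f|\leq1\), so they apply to classical models too.
\end{mathRem}

An explanation compares \(x\) with a base value \(b\). We fix the reference point \(0\); any other reference can be absorbed into the fixed gates. Write \(\odot\) for the coordinatewise product, and put
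\begin{align*}
X_r&=\{t\in[0,1]^n: \text{at most \(r\) entries are nonzero}\},\\
B_r(x)&=\{t\odot x: t\in X_r\}.
\end{align*}
Thus \(B_r(x)\) contains the base values in which at most \(r\) features have been moved from the reference towards \(x\).

\begin{mathDef}[Explanation]
\label{def:expl}
A \((k,\delta)\)-explanation of \(x\) on \(B\subseteq Q\) assigns to each \(b\in B\) a set \(D(b)\subseteq[n]\) of displayed features, such that:
\begin{enumerate}
\item[(E1)] \(|D(b)|\leq k\);
\item[(E2)] \(D(b)\neq\emptyset\) if \(|f(x)-f(b)|>\delta\);
\item[(E3)] \(i\notin D(b)\) if \(b_i=x_i\);
\item[(E4)] each set \(\{b: i\in D(b)\}\) is open in \(B\).
\end{enumerate}
\end{mathDef}

Condition (E4) is stability: a displayed feature stays displayed under a sufficiently small change of the base value. We ask for no modulus of continuity, and \(D\) need not be computable. Every input has an \((n,0)\)-explanation, namely \(D(b)=\{i:b_i\neq x_i\}\), so only \(k\leq n\) is of interest.

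\begin{mathThm}[Explanation Implies Simulation]
\label{thm:main}
Let \(1\leq k\leq n\) and \(0<\epsilon\leq\frac12\). There are a set of \((nR/\epsilon)^{O(k)}\) table points in \(Q\), each with at most \(2k\) nonzero features, and a deterministic classical algorithm with the following property. Let \(f\) be a PQC with \(n\) features and \(R\) uploads. Given the values of \(f\) at the table points within \(\epsilon/2\), and given \(x\in Q\), the algorithm computes a number \(g(x)\) in time \((nR/\epsilon)^{O(k)}\). If \(x\) has a \((k,\delta)\)-explanation on \(B_{2k}(x)\), then
\begin{equation}
|g(x)-f(x)|\leq\delta+\epsilon .
\end{equation}
\end{mathThm}

One table serves all inputs, and the guarantee holds input by input. Under any data distribution, \(g\) is therefore accurate at least as often as such an explanation exists. The input may be far from every table point.

\section{Literature Review}

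Following Ref.~\cite{source}, Shapley values have been assigned to gates~\cite{heese} and estimated by quantum algorithms~\cite{burge}. Gil-Fuster et al.~\cite{gilfuster} survey the field and list continuity and conservation among the criteria for a correct attribution. These works mainly ask how to obtain explanations. We ask what their existence implies.

For classical models, G\"unther et al.~\cite{guenther} conjecture informally that only simple functions have useful local explanations everywhere. They prove a version of this for function classes and particular methods. Theorems~\ref{thm:main} and~\ref{thm:global} give a version for an individual function and every method satisfying Definition~\ref{def:expl}. Fokkema et al.~\cite{fokkema} show that continuity can conflict with recourse, and Bilodeau et al.~\cite{bilodeau} limit what can be inferred from complete linear attributions. Neither result bounds the cost of evaluating the model. Sun et al.~\cite{sun} point out that explanations against a single reference can be sparse although the model is not.

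General classical surrogates of PQCs have a cost exponential in \(n\)~\cite{schreiber}. Smaller costs are known near a given point~\cite{simon,lerch,nair}. They are also known on average over random parameters, under assumptions such as bounded gradients~\cite{du} or local scrambling~\cite{angrisani}. Our hypothesis is of a different kind, and it gives a guarantee at individual inputs with arbitrary angles.

The closest result in spirit is due to Gopalan et al.~\cite{gopalan}. They recover a Boolean function of low sensitivity from a small Hamming ball by repeated majority votes. That argument needs exact values and a hypothesis at the intermediate points. We have approximate real values and a hypothesis about one input. Theorem~\ref{thm:global} resembles the junta theorems of Friedgut~\cite{friedgut} and Austin~\cite{austin}, which control the average error instead of the uniform error.

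Our tools are classical. The parity count in Appendix~\ref{app:frames} is that of Sperner's lemma, in its cubical and variable-dimension forms~\cite{kuhn,vdlaan}. The principle that a cover of low multiplicity leaves a homologically large complement appears in work of Karasev~\cite{karasev}. Minimizing a level over homologically large sets goes back to Lusternik and Schnirelmann. Our contribution is to turn these ideas into an algorithm that recovers a prediction.

\section{Review of Model-Agnostic Explainability Methods}

Fix \(x\). An attribution assigns a vector \(\phi(b)\in\R^n\) to each base value. We call it \emph{admissible} if it is continuous in \(b\) and if \(\phi_i(b)=0\) whenever \(b_i=x_i\). It is \emph{complete} if \(\sum_i\phi_i(b)=f(x)-f(b)\). It need not be linear in \(f\).

\subsection{Integrated Gradients (IG)}

The IG values~\cite{ig} are
\begin{equation}
\IG_i(b)=(x_i-b_i)\int_0^1\partial_if\bigl(b+p(x-b)\bigr)\,\mathrm{d}p .
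\end{equation}
Since a PQC is smooth, they are admissible and complete.

\subsection{SHAP}

Let \(v(S)\) be the value of \(f\) at the point that equals \(x\) on \(S\) and \(b\) elsewhere. Baseline SHAP (BS)~\cite{shap,many} is the Shapley value of \(v\). Let \(S_p\) contain each feature independently with probability \(p\). By Owen's formula~\cite{owen},
\begin{equation}
\label{eq:owen}
\Sh_i(b)=\int_0^1\E\bigl[v(S_p\cup i)-v(S_p\setminus i)\bigr]\,\mathrm{d}p .
\end{equation}
BS is also admissible and complete.

We need one standard estimate. Put \(\sigma_p=\sqrt{p(1-p)}\). The variables \(\xi_i=(1_{i\in S_p}-p)/\sigma_p\) are orthonormal, and the integrand in \eqref{eq:owen} equals \(\E[v(S_p)\xi_i]/\sigma_p\). Bessel's inequality and \(|v|\leq1\) give
\begin{equation}
\label{eq:bessel}
\|\Sh(b)\|_2\leq\int_0^1\frac{\mathrm{d}p}{\sigma_p}=\pi .
\end{equation}

\subsection{From Attributions to Explanations}

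Several natural meanings of ``the attribution singles out a few features'' imply Definition~\ref{def:expl}. Call \(b\) \emph{contrasting} if \(|f(x)-f(b)|>\delta\). Let \(m_1(b)\geq m_2(b)\geq\dots\) be the numbers \(|\phi_i(b)|\) in decreasing order, followed by zeros.

\begin{mathLem}
\label{lem:attr}
Let \(\phi\) be admissible on \(B\). Each of the following conditions gives a \((k,\delta)\)-explanation on \(B\).
\begin{enumerate}
\item[(a)] \(m_1(b)>m_{k+1}(b)\) at every contrasting \(b\).
\item[(b)] \(\phi\) is complete, \(k=2s-1\), and \(\sum_{j>s}m_j(b)\leq\delta/2\) at every contrasting \(b\).
\item[(c)] \(\phi\) is BS, \(k=\lfloor\pi^2/\tau^2\rfloor\) with \(0<\tau\leq1\), and \(m_1(b)\geq\tau\) at every contrasting \(b\).
\end{enumerate}
\end{mathLem}

\begin{proof}
Put \(D(b)=\{i:|\phi_i(b)|>m_{k+1}(b)\}\). Then (E1) and (E3) hold, and (E4) holds because \(m_{k+1}\) is continuous. Condition (a) is exactly (E2).

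Suppose that \(m_1=m_{k+1}\) at a contrasting \(b\). Under (b), \(sm_1\leq\sum_{j>s}m_j\leq\delta/2\), so \(|f(x)-f(b)|\leq\sum_jm_j\leq\delta\). Under (c), \(\|\Sh(b)\|_2^2\geq(k+1)\tau^2>\pi^2\). Both are impossible, so (b) and (c) each imply (a).
\end{proof}

\section{From Explanations to Classical Surrogates}

\subsection{Mathematical Results}

The function \(F(t)=f(t\odot x)\) on \(X_{2k}\) can be read off the table. The prediction is its value at \(t=(1,\dots,1)\), which lies outside \(X_{2k}\) when \(n>2k\). We shall identify the prediction from the shape of the sublevel sets of \(F\).

Call \(W_i=\{t\in X_r:t_i=1\}\) the \(i\)-th \emph{wall} of \(X_r\). A \emph{\(k\)-family} on \(X_r\) consists of open sets \(U_1,\dots,U_n\subseteq X_r\) such that \(U_i\cap W_i=\emptyset\) and no point lies in more than \(k\) of them. Its \emph{gap} is \(Z=X_r\setminus\bigcup_iU_i\). An explanation gives the \(k\)-family
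\begin{equation}
\label{eq:family}
U_i=\{t:i\in D(t\odot x)\},
\end{equation}
and (E2) says that \(|F-f(x)|\leq\delta\) on its gap.

The idea is easiest to see for \(k=1\). The sets \(U_i\) are then disjoint. A connected set on which \(F<f(x)-\delta\) lies in a single \(U_i\), so it misses the wall \(W_i\). On the other hand, every neighbourhood of the gap turns out to contain a connected set touching all walls. Up to \(\delta\), the prediction is therefore the lowest level at which a sublevel set connects all walls. For larger \(k\) we need a higher-dimensional notion of connecting the walls.

Let \(K_N\) be the Kuhn triangulation of \(X_r\). Its vertices are the points of \(X_r\) with coordinates in \(\Z/N\). Its simplices are the coordinatewise increasing sequences \(v_0\leq\dots\leq v_j\) of distinct vertices with \(\|v_j-v_0\|_\infty\leq1/N\). Chains have coefficients in \(\F_2\). For \(T\subseteq[n]\), write \(c\equiv_Tc'\) if every simplex of \(c+c'\) lies in a wall \(W_i\) with \(i\in T\).

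\begin{mathDef}[Frame]
An \(m\)-frame in \(K_N\) is a family of \(|T|\)-chains \(c_T\), indexed by the sets \(T\subseteq[n]\) with \(|T|\leq m\). The chain \(c_\emptyset\) has an odd number of vertices, and
\begin{equation}
\label{eq:frame}
\partial c_T\equiv_T\sum_{i\in T}c_{T\setminus i}\qquad(T\neq\emptyset).
\end{equation}
\end{mathDef}

The triangulated cubes \([0,1]^T\) form the \emph{standard} \(r\)-frame of \(X_r\). Discarding the chains with large \(T\) gives frames of every smaller order. A subcomplex contains a \(1\)-frame exactly when one of its components touches all walls.

\begin{mathProp}[Frame Level]
\label{prop:level}
Let \(F:X_{2k}\to\R\) be \(L\)-Lipschitz for the \(\ell_1\) distance, and let \(|h-F|\leq\zeta\) on the vertices of \(K_N\). Let \(a_*\) be the least \(a\) for which some \(k\)-frame has \(h\leq a\) at all its vertices. If \(y\in\R\) and \(|F-y|\leq\delta\) on the gap of some \(k\)-family, then
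\begin{equation}
|a_*-y|\leq\delta+\zeta+8kL/N .
\end{equation}
\end{mathProp}

The proof is in Appendix~\ref{app:frames}. Note that \(a_*\) is defined without reference to the \(k\)-family. We deduce Theorem~\ref{thm:main} in the next subsection. Together with Lemma~\ref{lem:attr}(a) and \eqref{eq:bessel}, it tells us what happens wherever the surrogate fails.

\begin{mathCor}[Forced Ties]
\label{cor:ties}
In Theorem~\ref{thm:main}, let \(k<n\) and suppose that \(|g(x)-f(x)|>\delta+\epsilon\). Then every admissible attribution has a contrasting base value \(b\in B_{2k}(x)\) at which \(k+1\) features tie for the largest magnitude. For BS, all values at this \(b\) are at most \(\pi/\sqrt{k+1}\) in magnitude.
\end{mathCor}

\begin{mathRem}[Background Distributions]
KernelSHAP averages BS over a background distribution \(\mu\). Obtain \(\mu_t\) from \(\mu\) by overwriting each \(b_i\) with \(x_i\), independently with probability \(t_i\). Then \(\phi(t)=\E_{b\sim\mu_t}\Sh(b)\) is continuous in \(t\), and \(\phi_i\) vanishes on \(W_i\). It obeys \eqref{eq:bessel} and sums to \(f(x)-F(t)\), where \(F(t)=\E_{\mu_t}f\) is \(2\)-Lipschitz. So Lemma~\ref{lem:attr} and Proposition~\ref{prop:level} apply with the backgrounds \(\mu_t\), \(t\in X_{2k}\), in place of base values. The table now holds the \(\mu\)-averages of \(f\) with at most \(2k\) features fixed, since \(F(t)\) is a convex combination of at most \(4^k\) of these. This version also covers discrete features.
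\end{mathRem}

When all predictions are explainable, the dependence on \(n\) almost disappears. Different inputs may display different features, and we assume no relation between their explanations.

\begin{mathThm}[Few Features Suffice]
\label{thm:global}
Let \(0<\epsilon\leq\frac12\), and suppose that every \(x\in Q\) has a \((k,\delta)\)-explanation on \(Q\). Then there is \(s\in[0,1]^n\) with at most
\[
J=(kR/\epsilon)^{O(k^2)}(\log n)^{O(k)}
\]
nonzero entries such that
\[
|f(x)-f(s\odot x)|\leq5\delta+\epsilon\quad\text{for all }x\in Q .
\]
Moreover, \(f\) has a classical surrogate with uniform error \(6\delta+2\epsilon\) whose size and evaluation time are \((JR/\epsilon)^{O(k)}\).
\end{mathThm}

The proof is in Appendix~\ref{app:global}. For fixed \(R\) and \(\epsilon\) and for \(k\leq(\log n)^{1/4}\), this surrogate has size \(n^{o(1)}\). The theorem asserts the existence of \(s\) and does not bound the cost of finding it.

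\subsection{Algorithmic Description and Runtime}

Put \(N=\lceil60kR/\epsilon\rceil\). The table points are the points of \(Q\) with coordinates in \((\pi/N)\Z\), at most \(2k\) of them nonzero.

\begin{algorithm}[H]
\caption{Recover a prediction from the table}
\label{alg:main}
\begin{algorithmic}[1]
\Require Table values within \(\epsilon/2\), input \(x\).
\For{each vertex \(v\) of the triangulation \(K_N\) of \(X_{2k}\)}
\State Round \(v\odot x\) to the nearest table point.
\State \(h(v)\gets\) the table value at that point.
\EndFor
\For{each value \(a\) of \(h\), in increasing order}
\State Keep the simplices whose vertices all have \(h\leq a\).
\If{they contain a \(k\)-frame}
\State \Return \(g(x)=a\).
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:lip}, \(F(t)=f(t\odot x)\) is \(\pi R\)-Lipschitz. Rounding moves at most \(2k\) coordinates by at most \(\pi/(2N)\) each, so \(|h-F|\leq\epsilon/2+\pi kR/N\). Apply Proposition~\ref{prop:level} with \(y=f(x)\) and the family \eqref{eq:family}. The error is at most
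\[
\delta+\epsilon/2+9\pi kR/N\leq\delta+\epsilon .
\]

There are at most \((2nN+1)^{2k}\) table points. A simplex is determined by its last vertex and by the step, if any, at which each nonzero coordinate of that vertex increases. Hence \(K_N\) has at most \((nN+1)^{2k}(2k+1)^{2k}\) simplices.

A \(k\)-frame has one unknown coefficient for each simplex and each of at most \((n+1)^k\) sets \(T\). The parity of \(c_\emptyset\) and the relations \eqref{eq:frame} are linear equations over \(\F_2\) in these unknowns. Gaussian elimination decides whether they are solvable. Since \(k\leq n\), the total time is \((nR/\epsilon)^{O(k)}\).
\end{proof}

By Hoeffding's inequality, \(O(\epsilon^{-2}k\log(nR/\epsilon))\) shots per table point make the whole table accurate with probability \(0.99\). The algorithm does not amplify hardware errors. Changing every table entry by at most \(\eta\), even adversarially, changes \(g(x)\) by at most \(\eta\).

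\subsection{Open Issues and Further Direction}

The base values in Corollary~\ref{cor:ties} may be rare. Our results do not cover explanations that are short only against most base values.

Algorithm~\ref{alg:main} is polynomial for fixed \(k\), but we do not propose it as a practical simulator. In Theorem~\ref{thm:global}, the bound on \(J\) has exponent \(O(k^2)\), while the example in Sec.~\ref{sec:size} needs only exponent \(k\). It is also open whether such models are uniformly approximated by decision trees of depth polynomial in \(k\), \(R\) and \(1/\epsilon\).

\section{Examples}

\subsection{The range of base values is optimal}

Theorem~\ref{thm:main} fails if \(B_{2k}(x)\) is replaced by \(B_{2k-1}(x)\). Let \(H(z)\) be any PQC. Add \(2k\) features \(y_i\), and put
\[
\alpha=\prod_{i\leq k}\sin^2\frac{y_i}2,\qquad
\beta=\prod_{k<i\leq2k}\sin^2\frac{y_i}2 .
\]
One upload per feature produces independent bits with means \(\alpha\) and \(\beta\). Output \(+1\) on the bits \(10\), \(-1\) on \(01\), a random sign on \(00\), and the outcome of \(H\) on \(11\). This PQC computes
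\[
f(y,z)=\alpha-\beta+\alpha\beta H(z).
\]
At \(x=(\pi,\dots,\pi,z)\) we have \(f(x)=H(z)\). On \(B_{2k-1}(x)\) we have \(\alpha\beta=0\).

If \(H(z)\geq1-\delta\), display the features \(i\leq k\) with \(b_i\neq\pi\). When nothing is displayed, \(\alpha=1\) and so \(f(b)=1\). If \(H(z)\leq-1+\delta\), use the second group instead. Thus every confident prediction of every PQC acquires a \((k,\delta)\)-explanation on \(B_{2k-1}(x)\). The table, however, depends on \(H\) only through \(H(0)\).

Stability is equally necessary. Displaying the first feature with \(b_i\neq x_i\) satisfies (E1)--(E3) with \(k=1\) and \(\delta=0\), for every model.

\subsection{The size of the surrogate}
\label{sec:size}

Apply \(R_z(y)\) to each qubit of \((R+1)^{-1/2}\sum_{j=0}^R|1^j0^{R-j}\rangle\). At \(R+1\) equally spaced angles \(y\), the resulting states are orthogonal. A PQC that uses only \(k\) features can therefore take arbitrary signs on a grid of \((R+1)^k\) inputs. All its inputs have \((k,0)\)-explanations on \(Q\). Any scheme that describes these models with uniform error below \(1\) needs \((R+1)^k\) bits for one of them. Taking \(R=n\) shows that the exponent in Theorem~\ref{thm:main} is optimal up to a constant factor.

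In Theorem~\ref{thm:global}, \(J\) must be allowed to grow exponentially with \(k\). Take \(k-1\) address features \(y_j\) and \(2^{k-1}\) data features \(z_c\). From each \(y_j\) generate \(R\) independent bits of mean \(\sin^2(y_j/2)\). If each group is unanimous, the groups spell an address \(c\), and we output a sign of mean \(\cos z_c\). Otherwise we output a random sign.

For given \(y\), all addresses but one have total probability at most \(k2^{-R}\). Consider the address features together with the data feature of that one address. Displaying those in which \(b\) differs from \(x\) gives a \((k,2k2^{-R})\)-explanation on \(Q\). Yet \(f=\cos z_c\) at \(y=\pi c\), so every approximation with uniform error below \(1\) reads all data features.

\subsection{Short explanations without sufficient reasons}

A sufficient reason is a set of features whose values nearly fix the output. If \(x\) has one of size \(k\), it can be found by searching the table. Our hypothesis is weaker than this, even for BS.

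Take \(x=(\pi,\dots,\pi)\). Put \(y_i=\sin^2b_i\), sorted as \(y_{(1)}\geq y_{(2)}\geq\dots\), and let \(P(y)=(y_{(1)}-y_{(2)})/2\). Define
\begin{align*}
f(b)&=\sum_i\bigl[P(y)-P(y|_{y_i=0})\bigr]\\
&=\tfrac12\bigl(y_{(1)}-3y_{(2)}+2y_{(3)}\bigr).
\end{align*}
Hart and Mas-Colell~\cite{hart} showed that a game of the form \(v(S)=\sum_{i\in S}[P(S)-P(S\setminus i)]\) has Shapley values \(P([n])-P([n]\setminus i)\). Apply this to the game in which the features in \(S\) move from \(x\) to \(b\). It gives \(\Sh_i(b)=P(y|_{y_i=0})-P(y)\).

Hence BS has at most two nonzero entries against every base value. Nevertheless, each single feature of \(x\) can change the output by \(1/2\). This \(f\) is continuous and periodic, so PQCs with enough uploads approximate it uniformly: estimate each angle, then output a sign with the corresponding mean. They satisfy Lemma~\ref{lem:attr}(b) with \(s=2\) and arbitrarily small \(\delta\).

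\subsection{Quantum Advantage vs.\ Explainability}

Call a PQC \emph{Clifford} if \(R=1\), its fixed operations are Clifford gates, and it measures a Pauli operator. This class is universal, because every \(T\) gate can be treated as a feature with value \(\pi/4\). An explanation then names the non-Clifford gates responsible for the output.

\begin{mathCor}
\label{cor:clifford}
Given a Clifford PQC of size \(G\), an input \(x\), \(k\) and \(\epsilon\), a deterministic classical algorithm runs in time \(\mathrm{poly}(G)(n/\epsilon)^{O(k)}\) and uses no quantum data. It returns \(f(x)\) within \(\delta+\epsilon\) whenever \(x\) has a \((k,\delta)\)-explanation on \(B_{2k}(x)\).
\end{mathCor}

\begin{proof}
At a table point, at most \(2k\) rotations differ from the identity. Propagate the observable backwards through the circuit. Clifford gates map Pauli strings to Pauli strings, and each rotation at most doubles their number. Each table entry is thus a sum of at most \(4^k\) efficiently computable terms. Now apply Theorem~\ref{thm:main}.
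\end{proof}

Suppose that a problem is decided by polynomial-time uniform Clifford+\(T\) circuits with margin \(|f(x)|\geq1/3\), and that it has no classical quasi-polynomial algorithm. Take \(\delta=1/4\) and \(\epsilon=1/20\), and let \(k\) be any fixed power of the logarithm of the instance length. By Corollary~\ref{cor:clifford}, infinitely many instances have no \((k,1/4)\)-explanation on \(B_{2k}(x)\). On each of them, every admissible attribution has a \((k+1)\)-fold tie at some contrasting base value.

\section{Conclusion}

If a prediction has a stable explanation of length \(k\) on \(B_{2k}(x)\), then it can be recovered classically from a table of size \((nR/\epsilon)^{O(k)}\). For Clifford PQCs no quantum device is needed at all. A prediction beyond the reach of such surrogates must give up shortness, stability or validity across these base values. A better attribution method cannot avoid this choice, since the argument uses only the conditions of Definition~\ref{def:expl}.

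\onecolumngrid
\appendix

\section{Proof of Proposition~\ref{prop:level}}
\label{app:frames}

We first show that a labelling with at most \(k\) features per simplex lowers the order of a frame by at most \(k\).

\begin{mathLem}
\label{lem:label}
Label the vertices of \(K_N\) by elements of \(\{0\}\cup[n]\). Suppose that no vertex of \(W_i\) has label \(i\), and that no simplex has more than \(k\) distinct nonzero labels. Let \(c\) be an \(m\)-frame with \(m\geq k\). Then there is an \((m-k)\)-frame \(c'\), each of whose simplices is a face of a simplex of \(c\) that has a vertex labelled \(0\).
\end{mathLem}

\begin{proof}
All calculations are over \(\F_2\). For nonempty \(A\subseteq\{0\}\cup[n]\), let \(\omega_A\) be the \((|A|-1)\)-cochain that equals \(1\) exactly on the simplices with label set \(A\). Consider a simplex with \(|A|+1\) vertices. It has one facet with label set \(A\) if its own label set is \(A\cup a\) with \(a\notin A\). It has two if its label set is \(A\), and none otherwise. The coboundary is therefore
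\begin{equation}
\label{eq:cobound}
\mathrm{d}\omega_A=\sum_{a\notin A}\omega_{A\cup a}.
\end{equation}
For \(S\subseteq[n]\) put \(u_S=\omega_{S\cup0}\), a cochain of degree \(|S|\). Then \(\mathrm{d}u_S=\sum_{i\in[n]\setminus S}u_{S\cup i}\). Both \(u_S\) and \(\omega_S\) are zero if \(|S|>k\), and both vanish on \(W_i\) if \(i\in S\).

The cap product of an ordered \(p\)-simplex with a \(q\)-cochain is
\[
[v_0,\dots,v_p]\frown u=u([v_0,\dots,v_q])\,[v_q,\dots,v_p].
\]
For \(p>q\) it satisfies \(\partial(c\frown u)=\partial c\frown u+c\frown\mathrm{d}u\); see Sec.~3.3 of Ref.~\cite{hatcher}. For \(|T|\leq m-k\) define the \(|T|\)-chain
\[
c'_T=\sum_{S\cap T=\emptyset,\ |S|\leq k}c_{T\cup S}\frown u_S .
\]
Since \(u_S\) requires the label \(0\), the simplices of \(c'\) are of the stated kind. It remains to check the two frame conditions.

\emph{The boundary relation.} Let \(T\neq\emptyset\), and insert \eqref{eq:frame} for \(\partial c_{T\cup S}\). The simplices in a wall \(W_i\) with \(i\in S\) are annihilated by \(u_S\). Those in a wall \(W_i\) with \(i\in T\) contribute only faces in that wall. Hence
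\[
\partial c'_T\equiv_T\sum_{S\cap T=\emptyset,\ |S|\leq k}
\Biggl[\,\sum_{i\in T}c_{(T\setminus i)\cup S}\frown u_S
+\sum_{i\in S}c_{T\cup(S\setminus i)}\frown u_S
+\sum_{i\in[n]\setminus S}c_{T\cup S}\frown u_{S\cup i}\Biggr].
\]
In the third sum, the terms with \(|S|=k\) vanish. Its remaining terms with \(i\notin T\) cancel the second sum, under the substitution \(S\mapsto S\cup i\). What is left is
\[
\sum_{i\in T}\ \sum_{S\cap T=\emptyset,\ |S|\leq k}
\Bigl[c_{(T\setminus i)\cup S}\frown u_S+c_{(T\setminus i)\cup(S\cup i)}\frown u_{S\cup i}\Bigr]
=\sum_{i\in T}c'_{T\setminus i},
\]
because a set disjoint from \(T\setminus i\) is either \(S\) or \(S\cup i\) for a unique \(S\) disjoint from \(T\).

\emph{The parity of \(c'_\emptyset\).} For \(0\leq j\leq k\) put
\[
z_j=\sum_{|S|=j}u_S(c_S),\qquad
a_j=\sum_{|S|=j}\ \sum_{i\in[n]\setminus S}\omega_{S\cup i}(c_S).
\]
The parity of \(c'_\emptyset\) is \(z_0+\dots+z_k\). Each vertex of \(c_\emptyset\) has exactly one label, so \(z_0+a_0=1\). For \(j\geq1\), Eqs.~\eqref{eq:cobound} and~\eqref{eq:frame} give
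\[
z_j+a_j=\sum_{|S|=j}\omega_S(\partial c_S)=\sum_{|S|=j}\sum_{i\in S}\omega_S(c_{S\setminus i})=a_{j-1}.
\]
Finally \(a_k=0\), since no simplex has \(k+1\) distinct nonzero labels. Adding these equations gives \(z_0+\dots+z_k=1\).
\end{proof}

Next we pass from labellings to open sets. The sets may have structure far below the scale \(1/N\), so we refine the triangulation and afterwards return to \(K_N\). The \emph{support} of a frame is the union of its simplices. Distances in the next lemma are in \(\ell_\infty\).

\begin{mathLem}
\label{lem:gap}
Let \(Z\) be the gap of a \(k\)-family on \(X_r\), and let \(c\) be an \(m\)-frame in \(K_N\) with \(m\geq k\).
\begin{enumerate}
\item[(a)] The support of \(c\) meets \(Z\).
\item[(b)] There is an \((m-k)\)-frame in \(K_N\) whose vertices all lie within \(2/N\) of \(Z\).
\end{enumerate}
\end{mathLem}

\begin{proof}
Fix \(0<\eta\leq1/(2N)\). Let \(C\) be the set of points of \(X_r\) at distance at least \(\eta\) from \(Z\), with \(C=X_r\) if \(Z\) is empty. This set is compact and covered by the \(U_i\). So there is \(\rho>0\) such that, for every \(v\in C\), the \(\rho\)-ball around \(v\) in \(X_r\) lies in some \(U_i\).

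Choose a multiple \(M\) of \(N\) with \(1/M<\min(\rho,\eta)\). Label each vertex \(v\in C\) of \(K_M\) by such an index \(i\), and label all other vertices by \(0\). A vertex of \(W_i\) does not receive the label \(i\). If a simplex has the nonzero labels \(i_1,\dots,i_p\), it lies in \(U_{i_1}\cap\dots\cap U_{i_p}\), so \(p\leq k\).

In each cube \([0,1]^T\), the triangulation \(K_N\) is cut out by the hyperplanes \(t_i\in\Z/N\) and \(t_i-t_j\in\Z/N\). Thus \(K_M\) subdivides \(K_N\). Subdivision commutes with \(\partial\) and respects the walls, so it turns \(c\) into an \(m\)-frame in \(K_M\) with the same support. Apply Lemma~\ref{lem:label} to this frame, obtaining \(c'\).

Since \(c'_\emptyset\neq0\), the support of \(c\) contains a vertex labelled \(0\). Hence \(Z\) is nonempty and has distance less than \(\eta\) from that support. Both sets are compact and \(\eta\) is arbitrarily small, which proves (a).

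Every vertex of \(c'\) lies within \(\eta+1/M\leq1/N\) of \(Z\). The rounding \(v\mapsto\lfloor Nv\rfloor/N\) preserves the order and does not enlarge the set of nonzero coordinates. It maps vertices at distance at most \(1/M\) to vertices at distance at most \(1/N\). It is therefore a simplicial map from \(K_M\) to \(K_N\), and it maps each wall into itself. The induced chain map preserves \eqref{eq:frame} and the parity of \(0\)-chains. So the image of \(c'\) is an \((m-k)\)-frame. Rounding moves each vertex by at most \(1/N\), which proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
Put \(\Delta=\delta+\zeta+8kL/N\). Two points of \(X_{2k}\) differ in at most \(4k\) coordinates. Hence every vertex \(v\) within \(\ell_\infty\) distance \(2/N\) of the gap satisfies \(|h(v)-y|\leq\Delta\).

Apply Lemma~\ref{lem:gap}(b) to the standard \(2k\)-frame. This gives a \(k\)-frame all of whose vertices are of this kind, so \(a_*\leq y+\Delta\). By Lemma~\ref{lem:gap}(a), every \(k\)-frame has a simplex that meets the gap, and therefore at least one vertex of this kind. So \(a_*\geq y-\Delta\).
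\end{proof}

\section{Proof of Theorem~\ref{thm:global}}
\label{app:global}

Let \(D_x\) be the explanation of \(x\). Say that a continuous map \(\Gamma:X_r\to Q\) \emph{aims at} \(x\) if \(\Gamma(t)_i=x_i\) whenever \(t_i=1\).

\begin{mathLem}
\label{lem:simul}
Let \(\Gamma_1,\dots,\Gamma_p:X_{pk}\to Q\) aim at \(x^1,\dots,x^p\). Then there is one \(t\in X_{pk}\) with \(|f(\Gamma_j(t))-f(x^j)|\leq\delta\) for all \(j\).
\end{mathLem}

\begin{proof}
The sets \(U_i=\bigcup_j\{t:i\in D_{x^j}(\Gamma_j(t))\}\) form a \(pk\)-family. Its gap is nonempty, by Lemma~\ref{lem:gap}(a) applied to the standard \(pk\)-frame. At a point of the gap nothing is displayed, and (E2) gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
\emph{Step 1: continuity in \(\ell_\infty\).} For \(y,y'\in Q\), the map \(t\mapsto y'+t\odot(y-y')\) on \(X_k\) aims at \(y\). Its values differ from \(y'\) in at most \(k\) coordinates. Lemma~\ref{lem:simul} and \eqref{eq:lip} give
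\begin{equation}
\label{eq:linf}
|f(y)-f(y')|\leq\delta+kR\|y-y'\|_\infty .
\end{equation}

\emph{Step 2: a small test set.} Put \(\eta=\epsilon/(2kR)\) and \(q=\lceil2\pi/\eta\rceil\). Let \(\Lambda\) consist of the midpoints of \(q\) equal subintervals of \([-\pi,\pi]\). Every angle is within \(\eta/2\) of \(\Lambda\).

There are at most \((nq)^{2k}\) ways to prescribe values in \(\Lambda\) on \(\min(2k,n)\) coordinates. A uniform point of \(\Lambda^n\) meets each prescription with probability at least \(q^{-2k}\). By a union bound, some set \(V\subseteq\Lambda^n\) with \(|V|\leq2kq^{2k}\ln(nq)+1\) meets all prescriptions.

Let \(M=(2k+1)q\). Let \(Y\) consist of the convex combinations of at most \(2k+1\) points of \(V\) with weights in \(\Z/M\). Then
\[
|Y|\leq\bigl(|V|(M+1)\bigr)^{2k+1}\leq(kR/\epsilon)^{O(k^2)}(\log n)^{O(k)} .
\]

We claim that for every \(x\in Q\) some map \(\Gamma:X_{2k}\to Q\) aims at \(x\) and stays within \(\ell_\infty\) distance \(\eta\) of \(Y\). For each \(S\) with \(|S|\leq2k\), choose \(p_S\in Q\) that equals \(x\) on \(S\) and is within \(\eta/2\) of a point of \(V\). The vertices of \(K_1\) are the indicator vectors \(1_S\). Put \(\Gamma(1_S)=p_S\), and extend affinely over the simplices of \(K_1\).

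All vertices of the wall \(W_i\) have \(i\in S\), so \(\Gamma\) aims at \(x\). Each \(\Gamma(t)\) is within \(\eta/2\) of a convex combination of at most \(2k+1\) points of \(V\). Round the weights up or down to \(\Z/M\), keeping their sum equal to \(1\). This moves the combination by at most \((2k+1)\pi/M\leq\eta/2\), which proves the claim.

\emph{Step 3: the choice of \(s\).} For each \(y\in Y\), the map \(t\mapsto t\odot y\) aims at \(y\). Put \(J=k|Y|\). Lemma~\ref{lem:simul} gives \(s\in X_J\) with
\begin{equation}
\label{eq:mask}
|f(s\odot y)-f(y)|\leq\delta\qquad\text{for all }y\in Y .
\end{equation}

\emph{Step 4: all inputs.} Let \(x\in Q\), and take \(\Gamma\) from Step~2. The map \(s\odot\Gamma\) aims at \(s\odot x\). Lemma~\ref{lem:simul} with \(p=2\) gives a point \(w=\Gamma(t)\) with
\[
|f(x)-f(w)|\leq\delta,\qquad|f(s\odot x)-f(s\odot w)|\leq\delta .
\]
Choose \(y\in Y\) with \(\|w-y\|_\infty\leq\eta\), and compare the values of \(f\) along the sequence
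\[
x,\quad w,\quad y,\quad s\odot y,\quad s\odot w,\quad s\odot x .
\]
By \eqref{eq:linf} and \eqref{eq:mask}, the five differences are at most \(\delta\), \(\delta+kR\eta\), \(\delta\), \(\delta+kR\eta\) and \(\delta\). They add up to \(5\delta+\epsilon\).

Finally, \(x\mapsto f(s\odot x)\) depends on at most \(J\) features and satisfies \eqref{eq:lip}. It has the \((k,\delta)\)-explanations \(b\mapsto D_{s\odot x}(s\odot b)\), which by (E3) display only those features. By Remark~\ref{rem:lip}, Theorem~\ref{thm:main} applies to it. This gives a surrogate of size and evaluation time \((JR/\epsilon)^{O(k)}\) that is within \((5\delta+\epsilon)+(\delta+\epsilon)\) of \(f\) on all of \(Q\).
\end{proof}

\end{document}
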